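# Minimax rates in the Hausdorff moment problem beyond the Legendre estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate a function on $[-1,1]$ from its first $n$ power moments, observed with independent Gaussian errors of level $\varepsilon$. Put $T=\log(1/\varepsilon)$. Over a Legendre–Sobolev ball of smoothness $r$ we determine, up to constants and for every $n$, the minimax $L^p$ risk ($2\le p\le\infty$, $r>1-2/p$) and the minimax risk at each point ($r>1$). The best $L^p$ rate is $T^{-r+1/2-1/p}$, and a number of moments of order $T^{r/(r-1+2/p)}$ is necessary and sufficient to reach it. Over a ball of functions analytic in a Bernstein ellipse, for small $\varepsilon$ and at least $CT^3$ moments, the minimax $L^p$ risk ($1\le p<\infty$) has exact order $\varepsilon^{\kappa}T^{-1/(2p)}$, where $\kappa$ is a harmonic measure of a lens. The Legendre projection estimator misses the first rate for every $p>2$, and misses the second by a power of $\varepsilon$ for $2\le p<\infty$.

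*Key words and phrases:* Hausdorff moment problem, minimax lower bounds, Legendre polynomials, supersmooth functions, harmonic measure.

*MSC 2020 Subject Classification:* 62G05, 44A60, 30C85.

## 1. Introduction

The Hausdorff moment problem asks for a function on a bounded interval, given its integrals against $1,x,x^2,\dots$. The solution is very sensitive to errors in the data. The usual remedy is to convert the first few moments into Legendre coefficients and to discard the others. Talenti (1987) analysed this method for deterministic errors, and Goldenshluger and Spokoiny (2004) used Legendre expansions to recover planar shapes from moments with random errors.

Pham Ngoc (2007) studied the problem with Gaussian errors of level $\varepsilon$. Write $T=\log(1/\varepsilon)$. She showed that the Legendre estimator has mean integrated squared error $O(T^{-2r})$ under Sobolev smoothness $r$, and stated a matching lower bound. Her conclusion asks what happens for $L^p$ loss and for supersmooth functions.

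Later, Gerth, Hofmann, Hofmann and Kindermann (2021) considered deterministic errors on $[0,1]$. Under Sobolev constraints they proved logarithmic stability and excluded Hölder stability. They also found that the value at the right endpoint is Hölder stable under an $H^1$ bound. For binomial mixtures, where the data again carry finitely many moments, Lee and Kennedy (2026) obtained minimax rates at interior points. We know of no published answer to Pham Ngoc's two questions.

We give matching upper and lower bounds for $L^p$ loss and for analytic functions. In both cases the moments discarded by the Legendre estimator improve the rate.

1. On a Sobolev ball with $p>2$ and $r>1-2/p$, the best $L^p$ rate is $T^{-r+1/2-1/p}$. Every estimator based on the first $O(T)$ moments loses at least a factor of order $T^{1/2-1/p}$. For $r>1$ we also find the pointwise risk, uniformly in the point, the noise level and the number of moments. When all moments are observed, it passes from $T^{1/2-r}$ in the interior to $\varepsilon^{1-1/r}$ at the endpoints.

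2. On a ball of analytic functions, for small $\varepsilon$ and at least $CT^3$ moments, the risk at $x$ has order $\varepsilon^{\kappa(x)}(1-x^2+T^{-3})^{-1/2}$, where $\kappa(x)$ is a harmonic measure. The $L^p$ risk has order $\varepsilon^{\kappa(0)}T^{-1/(2p)}$ for $1\le p<\infty$. The exponent $\kappa(0)$ is strictly larger than that of the Legendre estimator in $L^2$.

The second result also shows that the moment model is not equivalent to the sequence model with independent errors used for the lower bound in Pham Ngoc (2007). That lower bound is nevertheless true, and follows from our Theorem 2 (see Remark 3).

Several of our tools are borrowed. The Sobolev estimator is an averaging kernel in the sense of Backus and Gilbert (1968), built by local polynomial fitting (Tsybakov (2009)). Our Sobolev test functions are rescaled, weighted blocks of Legendre polynomials, and such blocks appear in Lee and Kennedy (2026). The passage from a deterministic inequality to a linear estimator follows Donoho (1994). Power laws in analytic continuation go back to the two-constants theorem; see Grabovsky and Hovsepyan (2019), and Polyanskiy and Wu (2019) for complex-analytic bounds in statistics. Lemma 5 uses a Faber-type construction of Ganelius (see Rubin, Townsend and Wilber (2022)) and the double-layer identity used by Crouzeix and Palencia (2017).

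Section 2 presents the model, the estimators and four theorems, which are proved in Section 3. Section 4 concludes, and the Appendix contains the technical lemmas.

## 2. Statement of the problem

### 2.1 The model

Let $I=[-1,1]$, $0<\varepsilon\le 1/e$ and $n\in\{1,2,\dots,\infty\}$. For a real function $f$ we observe
$$y_k=\mu_k(f)+\varepsilon\xi_k,\qquad \mu_k(f)=\int_I t^kf(t)\,dt,\qquad 0\le k<n, \tag{2.1}$$
where the $\xi_k$ are independent standard Gaussian variables. Put $|\mu(f)|_n^2=\sum_{k<n}\mu_k(f)^2$.

Let $P_k$ be the orthonormal Legendre polynomials and write $f=\sum\theta_kP_k$. For $r>0$ and $\rho>1$, let $\mathcal W_r$ and $\mathcal A_\rho$ be the unit balls of the norms
$$\|f\|_{W^r}^2=\sum_k(k+1)^{2r}\theta_k^2,\qquad \|f\|_{A^\rho}^2=\sum_k\rho^{2k}\theta_k^2 .$$
The minimax risks over a class $\mathcal F$, at a point $x$ and in $L^p(I)$, are
$$R(x,\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f|\hat f(x)-f(x)|,\qquad R_p(\mathcal F)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_p .$$
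Constants, including those in $\lesssim$ and $\asymp$, depend only on $(r,p)$ or on $(\rho,p)$. They never depend on $x$, $n$ or $\varepsilon$.

*Notation for Sobolev balls.* Put $\beta=1/2-1/p$, $T_n=\min(n,T)$ and
$$h_J(x)=\frac{\sqrt{1-x^2}}{J}+\frac1{J^2},\qquad \lambda(t)=1+\log_+\big(\varepsilon^{-1}t^{-r/2}\big).$$
With $d=1-|x|$, the degree that can be resolved at $x$ will be
$$J_x=\min\Big\{n,\ \ \varepsilon^{-1/r},\ \ \frac{\lambda(1/d)}{\sqrt d},\ \ \sqrt{n\lambda(n)}\Big\}\ge1. \tag{2.2}$$
The third term is infinite if $d=0$, and the fourth if $n=\infty$.

*Notation for analytic balls.* Let $z(w)=(w+1/w)/2$ and
$$\Lambda=\{w:|w|^2+2|\operatorname{Im}w|\le1\},\qquad \Omega=\{|w|<\rho\}\setminus\Lambda .$$
The lens $\Lambda$ is the intersection of the discs $|w\pm i|\le\sqrt2$, and has right angles at $\pm1$. Since
$$4|w|^2\big(|z(w)|^2-1\big)=(2-|w-i|^2)(2-|w+i|^2), \tag{2.3}$$
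it is the part of the closed unit disc where $|z(w)|\ge1$. Let $\omega$ be the continuous function on $\{|w|\le\rho\}$ that equals $1$ on $\Lambda$, vanishes on $|w|=\rho$ and is harmonic in $\Omega$. Define
$$\kappa(\cos\varphi)=\omega(e^{i\varphi}),\qquad \Theta(x)=\frac{\varepsilon^{\kappa(x)}}{\sqrt{1-x^2+T^{-3}}}.$$

### 2.2 The estimation procedures

For Sobolev balls, fix an integer $s>\max(r,2)$ and put $a=4s+7$. Given integers $\ell,m\ge1$ and $x\in[1-1/\ell,1]$, let $J=m\sqrt\ell$, $h=h_J(x)$ and
$$u(t)=\Big(\frac{1+t}2\Big)^\ell,\qquad v(t)=\frac{u(t)-u(x)}{\ell(t-x)},\qquad \alpha=\arccos u(x).$$
The polynomial $u$ magnifies a neighbourhood of $1$ while remaining bounded on the unit disc. Define a polynomial $U$ of degree less than $m$ by
$$U(\cos\varphi)=\Phi(\varphi-\alpha)+\Phi(\varphi+\alpha),\qquad \Phi(\varphi)=\Big(\frac{\sin(m\varphi/2)}{m\sin(\varphi/2)}\Big)^2,$$
and put $b(t)=v(t)U(u(t))$. For $0\le i,j<s$ let
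$$\mathbf M_{ij}=\frac1h\int_I\Big(\frac{t-x}h\Big)^{i+j}b(t)^a\,dt .$$
The kernel and the estimator are
$$K_x(t)=\frac{b(t)^a}h\sum_{j<s}(\mathbf M^{-1})_{0j}\Big(\frac{t-x}h\Big)^j=\sum_kK_{x,k}t^k,\qquad \hat f_{\ell,m}(x)=\sum_kK_{x,k}y_k .$$
Negative $x$ are treated by reflection. The parameters $\ell$ and $m$ are chosen in Section 3.1.

For analytic balls, put $n_0=\lceil C_0T^3\rceil$, with $C_0=C_0(\rho)$ large. We use the penalized least squares estimator
$$\tilde f=\arg\min_g\Big\{\sum_{k<n_0}(y_k-\mu_k(g))^2+\varepsilon^2\|g\|_{A^\rho}^2\Big\}.$$

For each class we state an upper bound and then a lower bound.

**Theorem 1.** *Let $n$ be arbitrary. If $r>1$, then for all $x\in I$,*
$$R(x,\mathcal W_r)\lesssim J_x^{-r}\,h_{J_x}(x)^{-1/2}.$$
*If $2\le p\le\infty$ and $r>2\beta$, then*
$$R_p(\mathcal W_r)\lesssim T_n^{\,\beta-r}+(nT_n)^{\beta-r/2}.$$

**Theorem 2.** *Under the same respective assumptions,*
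$$R(x,\mathcal W_r)\gtrsim J_x^{-r}\,h_{J_x}(x)^{-1/2},\qquad R_p(\mathcal W_r)\gtrsim T_n^{\,\beta-r}+(nT_n)^{\beta-r/2}.$$

**Theorem 3.** *Let $\rho>1$, $1\le p<\infty$ and $n\ge n_0$. For all $f\in\mathcal A_\rho$ and $x\in I$,*
$$\mathbb E_f|\tilde f(x)-f(x)|\lesssim\Theta(x),\qquad \mathbb E_f\|\tilde f-f\|_p\lesssim\varepsilon^{\kappa(0)}T^{-1/(2p)}.$$

**Theorem 4.** *Let $\rho>1$, $1\le p<\infty$ and $\varepsilon\le\varepsilon_0(\rho)$. For every $n$ and all $x\in I$,*
$$R(x,\mathcal A_\rho)\gtrsim\Theta(x),\qquad R_p(\mathcal A_\rho)\gtrsim\varepsilon^{\kappa(0)}T^{-1/(2p)}.$$
*Moreover, $R(\pm1,\mathcal A_\rho)\gtrsim\varepsilon T^3/\sqrt n$. Thus the endpoint rate $\Theta(\pm1)=\varepsilon T^{3/2}$ requires $n\gtrsim T^3$.*

**Remark 1.** By Theorems 1 and 2, the rate $T^{\beta-r}$ is attained if and only if $n\gtrsim T^{r/(r-2\beta)}$. If $n=O(T)$, the risk is at least of order $T^{2\beta-r}$. For example, with $r=2$ and uniform loss, the rate is $T^{-1}$ for $n\asymp T$ and reaches its best value $T^{-3/2}$ at $n\asymp T^2$.

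**Remark 2.** The Legendre estimator is $\sum_{k\le N}\hat\theta_kP_k$, where $N$ is deterministic and $\hat\theta_k$ is obtained by replacing $t^j$ with $y_j$ in $P_k(t)$. The standard deviation of $\hat\theta_k$ is $\varepsilon\sigma_k$, where $\sigma_k$ is the Euclidean norm of the coefficients of $P_k$. Their $\ell^1$ norm is $|P_k(i)|$, so $\sigma_k^{1/k}\to1+\sqrt2$ by the Laplace–Heine formula (Szegő (1975), Chapter 8).

The $L^2$ risk is at least of order $\varepsilon\sigma_N$, so bounded risk forces $N=O(T)$, and Remark 1 applies. On $\mathcal A_\rho$ the maximal $L^2$ risk is at least of order
$$\rho^{-N}+\varepsilon\sigma_N\ge\varepsilon^{\kappa_L+o(1)},\qquad \kappa_L=1-\frac{\log(1+\sqrt2)}{\log((1+\sqrt2)\rho)} .$$
Lemma 4 shows that $\kappa(0)>\kappa_L$ for every $\rho>1$, and that
$$\kappa(0)=1-\frac{\log\sqrt3}{\log(3\rho/2)+o(1)}\qquad(\rho\to\infty). \tag{2.4}$$

**Remark 3.** Lemma 3 of Pham Ngoc (2007) treats the $\hat\theta_k$ as independent, but they are correlated. In the model where they are independent, the pair $\pm\min(\rho^{-k},\varepsilon\sigma_k)P_k$, with the best $k$, gives an $L^2$ lower bound $\varepsilon^{\kappa_L+o(1)}$ on $\mathcal A_\rho$ for all estimators. By Theorem 3, that model and (2.1) have different minimax rates. Theorem 2 with $p=2$ and $n=\infty$ proves her lower bound directly in (2.1).

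## 3. Proofs

We use three classical facts. The first is the estimate of the Christoffel function (see Mastroianni and Totik (2000)):
$$\sum_{k<N}P_k(x)^2\asymp h_N(x)^{-1}\qquad(N\ge1,\ x\in I). \tag{3.1}$$
The second expresses the orthogonality of the derivatives of the $P_k$. For $f$ in the ordinary Sobolev space $H^j(I)$,
$$\int_I(1-t^2)^j|f^{(j)}(t)|^2dt=\sum_{k\ge j}\frac{(k+j)!}{(k-j)!}\,\theta_k^2 . \tag{3.2}$$
The third is Hilbert's inequality, in its two dual forms:
$$|\mu(f)|_\infty\lesssim\|f\|_2,\qquad \int_I\Big|\sum_kc_kt^k\Big|^2dt\lesssim\sum_k|c_k|^2 . \tag{3.3}$$
Here $|\mu(f)|_\infty$ is the Euclidean norm of the whole moment sequence. For the inequalities of Markov and Bernstein we refer to DeVore and Lorentz (1993). By symmetry, pointwise statements need only be proved for $x\ge0$.

### 3.1 Proof of Theorem 1

Let $f\in\mathcal W_r$. In the notation of Section 2.2, put $D(t)=1+|t-x|/h$ and $\mathcal L_xf=f(x)-\int_IK_xf$. By Lemma 2 in the Appendix, $K_x$ has degree less than $a\ell m$, the functional $\mathcal L_x$ annihilates polynomials of degree less than $s$, and
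$$|K_x(t)|\lesssim h^{-1}D(t)^{-3s-8}\quad(t\in I),\qquad \Big(\sum_kK_{x,k}^2\Big)^{1/2}\lesssim e^{C_1m}\sqrt\ell . \tag{3.4}$$

*The bias.* For a polynomial $g$, Taylor's formula gives $\mathcal L_xg=\int_I\Xi(t)g^{(s)}(t)\,dt$, where
$$(s-1)!\,|\Xi(t)|=\big|\mathcal L_x(\cdot-t)_+^{s-1}\big|=\big|\mathcal L_x(t-\cdot)_+^{s-1}\big| .$$
Write $\delta=1-t^2$ and $D=D(t)$. Since $\|K_x\|_1\lesssim1$, these two expressions give $|\Xi|\lesssim\delta^{s-1}$. Using the truncated power that vanishes at $x$, we also get
$$|\Xi(t)|\lesssim\int_{|t'-x|\ge|t-x|}|K_x(t')|\,|t'-x|^{s-1}dt'\lesssim h^{s-1}D^{-2s-8}.$$
Take the geometric mean of the two bounds, with weight $s/(2s-2)\le3/4$ on the first. Together with the second bound, this gives
$$|\Xi(t)|\lesssim h^{-1}\min(h,\sqrt{\delta h})^sD^{-s/2-2}.$$
Next, $\sqrt{1-x^2}\le\sqrt\delta+\sqrt{2|t-x|}$ and $\sqrt{2|t-x|}/J\le h/2+|t-x|/(hJ^2)$. Hence $h\le2\sqrt\delta/J+2D/J^2$, which implies $\min(h,\sqrt{\delta h})\le4\sqrt{\delta D}/J$. Therefore
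$$|\Xi(t)|\lesssim J^{-s}(1-t^2)^{s/2}\,h^{-1}D(t)^{-2}. \tag{3.5}$$

Split $f=f_0+f_1$, with $f_0=\sum_{k<J}\theta_kP_k$, and put $g_0=J^{-s}(1-t^2)^{s/2}f_0^{(s)}$. By (3.2), $\|g_0\|_2+\|f_1\|_2\lesssim J^{-r}$. By (3.4) and (3.5),
$$|\mathcal L_xf|\lesssim Sg_0(x)+Sf_1(x)+|f_1(x)|,\qquad Sg(x)=\int_Ih^{-1}D(t)^{-2}|g(t)|\,dt .$$
Up to a constant, $Sg$ is bounded by the Hardy–Littlewood maximal function of $g$, so its $L^2$ norm is $O(\|g\|_2)$. Also $Sg(x)\lesssim h^{-1/2}\|g\|_2$ by the Cauchy–Schwarz inequality.

Write $f_1=\sum_{j\ge1}Q_j$, where $Q_j$ collects the degrees in $[2^{j-1}J,2^jJ)$. Then $\|Q_j\|_2\lesssim(2^jJ)^{-r}$, and (3.1) gives $|Q_j(x)|\lesssim2^jh^{-1/2}\|Q_j\|_2$. For $r>1$, summation yields
$$|\mathcal L_xf|\lesssim J^{-r}h_J(x)^{-1/2}. \tag{3.6}$$
For $r>2\beta$, apply $\|\cdot\|_p\le\|\cdot\|_\infty^{2\beta}\|\cdot\|_2^{1-2\beta}$ to each term before summing. For every interval $X\subset[1-1/\ell,1]$ we get
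$$\|x\mapsto\mathcal L_xf\|_{L^p(X)}\lesssim J^{-r}\big(\inf_Xh_J\big)^{-\beta}. \tag{3.7}$$

The same dyadic decomposition shows that the zero estimator has bounded risk. This settles the case $n<a$, so we assume $n\ge a$. Below, $c\le1/a$ is a small constant.

*Pointwise loss.* Put
$$L=\min\{1/d,\ n^2/J_x^2,\ J_x^2\},\qquad M=J_x/\sqrt L .$$
Then $L,M\ge1$, $LM\le n$ and $L\le\varepsilon^{-2/r}$. We also have $M\le\lambda(L)$. Indeed, for the three possible values of $L$, (2.2) gives respectively $M\le\lambda(1/d)$, $M=J_x^2/n\le\lambda(n)\le\lambda(L)$, and $M=1$.

Take $\ell=\max(1,\lfloor cL\rfloor)$ and $m=\max(1,\lfloor cM\rfloor)$. Then $x\ge1-1/\ell$, $a\ell m\le n$ and $J\asymp J_x$. For small $c$,
$$\varepsilon e^{C_1m}J^r\lesssim\varepsilon L^{r/2}e^{\lambda(L)}=e .$$
Since $h\le3/\ell$, (3.4) shows that the standard deviation of $\hat f_{\ell,m}(x)$ is $O(J^{-r}h^{-1/2})$. With (3.6), this proves the first assertion.

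*$L^p$ loss.* Take $m=\max(1,\lfloor cT_n\rfloor)$, and let $\ell_*$ be the largest power of two not exceeding
$$\min\big\{n/(am),\ T_n^{\,2\beta/(r-2\beta)}\big\}.$$
For each power of two $\ell<\ell_*$, use $\hat f_{\ell,m}$ on $[1-1/\ell,1-1/(2\ell))$. There $h_J\gtrsim1/(m\ell)$, so the bound (3.7) is $O(m^{\beta-r}\ell^{\beta-r/2})$. The sum over $\ell$ is $O(T_n^{\,\beta-r})$.

On $[1-1/\ell_*,1]$ use $\hat f_{\ell_*,m}$. There the bound (3.7) is at most a constant times
$$(m^2\ell_*)^{\beta-r/2}\lesssim(nT_n)^{\beta-r/2}+T_n^{\,\beta-r}.$$
Finally, by (3.4) and the Cauchy–Schwarz inequality, the expected supremum of the stochastic error is $O(\varepsilon e^{C_1m}\ell_*\sqrt m)$. For small $c$ this is $O(\sqrt\varepsilon)$, hence $O(T^{\beta-r})$. ∎

### 3.2 Proof of Theorem 2

All our lower bounds rest on Le Cam's two-point method, in the following form.

**Lemma 1.** *Let $\mathcal F$ be $\mathcal W_r$ or $\mathcal A_\rho$. If $f/C\in\mathcal F$ and $|\mu(f)|_n\le C\varepsilon$, then $R(x,\mathcal F)\ge|f(x)|/(4C)$ and $R_p(\mathcal F)\ge\|f\|_p/(4C)$.*

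**Proof.** The laws of the data under $\pm f/C$ have total variation distance at most $\mathbb P(|\xi_0|\le1)<3/4$. The two losses of any estimate add up to at least $2|f(x)|/C$, respectively $2\|f\|_p/C$. Integrate this against the minimum of the two laws. ∎

We call $f$ *admissible* if it satisfies these hypotheses with $C\lesssim1$.

*Test functions.* The construction is valid for every $r>0$. Fix $x\in[0,1]$, $d=1-x$ and an integer $N\ge1$. We use a local variable $\tau=(t-x_0)/\eta$ and a weight $\pi_0$, of one of two types:

- *Endpoint type:* $\eta\in(0,1]$ with $\eta\ge d$, $x_0=1-\eta$ and $\pi_0(\tau)=(1+\tau)^s$.
- *Interior type* (for $d>0$): $\eta=d/4$, $x_0=x$ and $\pi_0(\tau)=(1-\tau^2)^s$.

Put $\tau_0=(x-x_0)/\eta\in[0,1]$ and $J=N/\sqrt\eta$. Let $Q$ be the polynomial
$$\sum_{N+2s\le k<C_2(N+2s)}P_k(\tau_0)P_k$$
divided by its $L^2$ norm. By (3.1), a large enough constant $C_2$ ensures that $Q(\tau_0)\asymp h_N(\tau_0)^{-1/2}$. Define
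$$\psi(t)=\eta^{-1/2}\pi_0(\tau)Q(\tau)\mathbf 1_{\{|\tau|\le1\}} .$$
Then $\psi\in H^s(I)$, $\|\psi\|_2\lesssim1$, and $\psi$ is orthogonal to all polynomials of degree less than $N$. For both types $\eta h_N(\tau_0)\asymp h_J(x)$, so
$$\psi(x)\gtrsim h_J(x)^{-1/2}. \tag{3.8}$$

On the support of $\psi$, we have $1-t^2\le2\eta(1-\tau)$ for the endpoint type and $1-t^2\le10\eta$ for the interior type. Leibniz's rule and (3.2) give
$$\int_I(1-t^2)^s|\psi^{(s)}|^2dt\lesssim\eta^{-s}\sum_{j\le s}\int_I(1-\tau^2)^j|Q^{(j)}|^2d\tau\lesssim J^{2s}.$$
Thus $\|\psi\|_{W^s}\lesssim J^s$, and Hölder's inequality gives $\|\psi\|_{W^r}\lesssim J^r$.

On the complex disc $|\tau|\le2$ we have $|t^k|\le(x_0+2\eta)^k$. This disc contains the Bernstein ellipse of parameter $3$. By Bernstein's theorem, on the support of $\psi$ the function $t^k$ is within $3^{1-N}(x_0+2\eta)^k$ of a polynomial of degree less than $N$. Hence $|\mu_k(\psi)|\lesssim\sqrt\eta\,e^{-N}(x_0+2\eta)^k$. Here $x_0+2\eta$ equals $1+\eta$ for the endpoint type and $1-2\eta$ for the interior type. Summing the squares, we get
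$$|\mu(\psi)|_n\lesssim e^{2n\eta-N}\ \ \text{(endpoint type)},\qquad |\mu(\psi)|_\infty\lesssim e^{-N}\ \ \text{(interior type)}. \tag{3.9}$$

*Pointwise loss.* We choose the parameters so that $J\asymp J_x$ and $f=J^{-r}\psi$ is admissible. Note that $e^{-\lambda(t)}\le\varepsilon t^{r/2}$. There is one case for each term of (2.2).

1. If $J_x=n$, take the endpoint type with $\eta=1$ and $N=n$. The observed moments of $\psi$ vanish.

2. If $J_x=\varepsilon^{-1/r}$, take the endpoint type with $\eta=1$ and $N=\lceil J_x\rceil$, and use (3.3).

3. If $J_x=\lambda(1/d)/\sqrt d$, take the interior type with $N=\lceil\lambda(1/d)\rceil$. By (3.9), $|\mu(f)|_n\lesssim d^{r/2}e^{-\lambda(1/d)}\le\varepsilon$.

4. If $J_x=\sqrt{n\lambda(n)}$, then $\lambda(n)\le n$. Also, when $d>0$,
$$nd\,\lambda(n)\le\lambda(1/d)^2\le\big(\lambda(n)+\tfrac r2\log_+(nd)\big)^2,$$
so in all cases $nd\lesssim\lambda(n)$. Take the endpoint type with $\eta=\max(d,\lambda(n)/n)\asymp\lambda(n)/n$ and $N=\lceil3n\eta\rceil$. Then $J\ge\sqrt n$, and (3.9) gives $|\mu(f)|_n\lesssim n^{-r/2}e^{-\lambda(n)}\le\varepsilon$.

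Lemma 1 and (3.8) give the pointwise bound.

*$L^p$ loss.* We use the same functions, for $x=0$ and $x=1$.

For $x=0$ we have $\tau_0=0$. By (3.2), $|Q(\tau)-Q(0)|\lesssim N|\tau|^{1/2}$ for $|\tau|\le1/2$, so $Q\gtrsim\sqrt N$ on $|\tau|\le c/N$. Hence $\|f\|_p\gtrsim J_0^{\,\beta-r}$.

For $x=1$ we have $\tau_0=1$ and $Q(1)\asymp\|Q\|_\infty\asymp N$. By Markov's inequality, $Q\gtrsim N$ on $[1-c/N^2,1]$. Hence $\|f\|_p\gtrsim J_1^{\,2\beta-r}$.

Since $J_0\le2T_n$ and $J_1\le\sqrt{2nT_n}$, Lemma 1 completes the proof. ∎

### 3.3 Proof of Theorem 3

Let $\Psi$ map $\Omega$ conformally onto an annulus $\{q<|\zeta|<1\}$, with $\Psi(\rho)=1$. It extends continuously to $\overline\Omega$, commutes with conjugation, and satisfies $|\Psi|=q^\omega$. Put
$$\mathcal N_n(f)^2=\|f\|_{A^\rho}^2+\varepsilon^{-2}|\mu(f)|_n^2 .$$
The main step is the deterministic inequality
$$|f(x)|\lesssim\Theta(x)\,\mathcal N_\infty(f)\qquad(x\in I). \tag{3.10}$$

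*Continuation of the Cauchy transform.* By density, we may take $f$ to be a polynomial with $\mathcal N_\infty(f)\le1$. Let
$$F(z)=\frac1{2\pi i}\int_I\frac{f(t)}{t-z}\,dt .$$
For $|z|>1$ we have $F(z)=-(2\pi i)^{-1}\sum_k\mu_k(f)z^{-k-1}$. Parseval's identity and (3.3) give
$$\int_{|z|=1}|F|^2|dz|+\int_{\mathbb R\setminus I}|F|^2dz\lesssim\varepsilon^2 . \tag{3.11}$$
For non-real $w$ with $|w|\neq1$, put
$$G(w)=\mathbf 1_{\{|w|>1\}}f(z(w))-\operatorname{sgn}(\operatorname{Im}w)\,F(z(w)).$$
Since $F(x+i0)-F(x-i0)=f(x)$, the function $G$ extends holomorphically across the two open unit semicircles. It satisfies
$$f(z(w))=G(w)+G(1/w). \tag{3.12}$$
Its singularities at $\pm1$ are at most logarithmic, and its jump across $\Sigma=\Omega\cap\mathbb R$ has modulus $2|F(z(w))|$.

Take $N=\lceil T/\log(1/q)\rceil$, so that $|\Psi|^N\asymp\varepsilon^\omega$. The function $\chi(w)=\sqrt{1-w^{-2}}$ is holomorphic in $\Omega$, and $|\chi|^2|dw|=2|dz|$. Apply Cauchy's formula to $H=\chi G\Psi^{-N}$ in the upper and lower halves of $\Omega$, and add the results. With $\Gamma=\partial\Omega\cup\Sigma$, we obtain
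$$H(w)=\frac1{2\pi i}\int_\Gamma\frac{H^*(\zeta)}{\zeta-w}\,d\zeta\qquad(w\in\Omega\setminus\Sigma),$$
where $H^*$ is the boundary value of $H$ on $\partial\Omega$ and its jump on $\Sigma$.

We have $\int_\Gamma|H^*|^2|d\zeta|\lesssim1$. On $\partial\Lambda\cup\Sigma$ this follows from (3.11), because $|\Psi|^N\gtrsim\varepsilon$. On $|w|=\rho$ it follows from $|\Psi|=1$, $|F|\lesssim\|f\|_2\le1$ and Lemma 3.

As $\Gamma$ is a finite union of segments and circular arcs, $\int_\Gamma|\zeta-w|^{-2}|d\zeta|\lesssim1/\operatorname{dist}(w,\Gamma)$. The Cauchy–Schwarz inequality now gives
$$|G(w)|\lesssim\varepsilon^{\omega(w)}\,|1-w^2|^{-1/2}\operatorname{dist}(w,\Gamma)^{-1/2}. \tag{3.13}$$
At $w=e^{\pm i\varphi}$, both $|1-w^2|$ and $\operatorname{dist}(w,\Gamma)$ have order $|\sin\varphi|$. By (3.12),
$$|f(x)|\lesssim\varepsilon^{\kappa(x)}(1-x^2)^{-1/2}. \tag{3.14}$$

*The endpoints.* The bound (3.13) also holds at non-real interior points of $\Lambda$ near $1$. Indeed, there $|G|=|F|\lesssim\varepsilon(|z|^2-1)^{-1/2}$ by the Cauchy–Schwarz inequality, and (2.3) gives $|z|^2-1\gtrsim|w-1|\operatorname{dist}(w,\partial\Lambda)$.

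Consider the curve $w=\exp(\delta e^{it})$, $0\le t\le2\pi$, with $\delta=cT^{-3/2}$ and $c$ small. On it, $\varepsilon^{\omega(w)}\lesssim\varepsilon$ by Lemma 4(i). The curve is invariant under $w\mapsto1/w$, and crosses $\Gamma$ at three points, at angles bounded away from zero. By (3.12) and (3.13), the mean of $|f(z(w))|$ over it is $O(\varepsilon/\delta)$. Cauchy's formula in the variable $\log w$ gives
$$|f(\cos\varphi)|\lesssim\varepsilon T^{3/2}\qquad(|\varphi|\le\delta/2).$$
With (3.14), this proves (3.10).

*Finitely many moments.* By Lemma 4(i), $1-\kappa(x)\lesssim(1-|x|)^{1/3}$. For $n_0\ge T^3$, (3.3) and (3.10) give
$$\sum_{k\ge n_0}\mu_k(f)^2\lesssim\int_Ix^{2n_0}f(x)^2dx\lesssim\varepsilon^2\mathcal N_\infty(f)^2\,T^3\int_0^1e^{CTt^{1/3}-2n_0t}dt\lesssim\varepsilon^2\mathcal N_\infty(f)^2\frac{T^3}{n_0}.$$
If $C_0$ is large, it follows that $\mathcal N_\infty(f)^2\le2\mathcal N_{n_0}(f)^2$.

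*The risk.* Let $e_x$ represent evaluation at $x$ for the Hilbert norm $\mathcal N_{n_0}$. We have shown that $\mathcal N_{n_0}(e_x)\lesssim\Theta(x)$. The normal equations give $\tilde f(x)=\varepsilon^{-2}\sum_{k<n_0}\mu_k(e_x)y_k$, whence
$$\tilde f(x)-f(x)=-\langle f,e_x\rangle_{A^\rho}+\varepsilon^{-1}\sum_{k<n_0}\mu_k(e_x)\xi_k .$$
For $f\in\mathcal A_\rho$ this is a Gaussian variable with second moment at most $\mathcal N_{n_0}(e_x)^2$. Its $p$-th absolute moment is therefore $O(\Theta(x)^p)$. Finally, Lemma 4(ii) gives
$$\int_I\Theta(x)^pdx\le\varepsilon^{p\kappa(0)}\int_I\frac{e^{-cpTx^2}}{(1-x^2+T^{-3})^{p/2}}\,dx\lesssim\varepsilon^{p\kappa(0)}T^{-1/2}.\qquad∎$$

### 3.4 Proof of Theorem 4

*From holomorphic functions to test functions.* Let $G$ be holomorphic in $|w|<\rho$, continuous on the closed disc and real on the real axis. Put $f(\cos\varphi)=2\operatorname{Re}G(e^{i\varphi})$. Then
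$$\mu_k(f)=2\operatorname{Re}\int G(w)\,z(w)^k\,dz(w),$$
along the upper unit semicircle from $-1$ to $1$. Move the path to the upper arc of $\partial\Lambda$, on which $z$ runs over half of the unit circle. Lemma 3, Bessel's inequality and the triangle inequality give, respectively,
$$\|f\|_{A^\rho}\lesssim\max_{|w|=\rho}|G|,\qquad |\mu(f)|_\infty^2\lesssim\int_{\partial\Lambda}|G|^2|dz|,\qquad |\mu_k(f)|\lesssim\int_{\partial\Lambda}|G|\,|dz| . \tag{3.15}$$
On $\partial\Lambda$ we have $|dz|\lesssim|w-1||dw|$.

*The construction.* Take $N=\lceil T/(3\log(1/q))\rceil$ and $\nu=q^N\asymp\varepsilon^{1/3}$. Lemma 5 provides a function $B$ of the above kind with
$$|B|\le C_3\nu\ \text{ on }\Lambda,\qquad \big||B|-\nu^\omega\big|\le C_3\nu\ \text{ on }\overline\Omega . \tag{3.16}$$
By Lemma 4(i),
$$\log\big(\nu^{\omega(w)}/\nu\big)\asymp T|w-1|^{2/3}\qquad(1\le|w|\le\rho,\ \operatorname{Re}w\ge0). \tag{3.17}$$

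Let either $w_1=1-\delta$ with $0<\delta\le1$, or $w_1=1+\delta$ with $\delta\asymp T^{-3/2}$. In the second case take $\varepsilon$ small enough that $\delta\le\min(1,(\rho-1)/2)$. In both cases $|B(w_1)|\lesssim\nu$, and $|w-w_1|\gtrsim\delta+|w-1|$ on $\partial\Lambda$. Define
$$G_0(w)=\delta^2\Big(\frac{B(w)-B(w_1)}{w-w_1}\Big)^3,\qquad G_1(w)=\frac{w-1}\delta\,G_0(w),$$
and let $f_0,f_1$ be the corresponding functions on $I$. On $|w|=\rho$ we have $|G_0|\lesssim\delta^2$ and $|G_1|\lesssim\delta$. On $\partial\Lambda$,
$$|G_0|\lesssim\frac{\varepsilon\delta^2}{(\delta+|w-1|)^3},\qquad |G_1|\lesssim\frac{\varepsilon\delta}{(\delta+|w-1|)^2}.$$
By (3.15), $f_0$ and $f_1$ are admissible for every $n$. In addition,
$$\|f_0\|_{A^\rho}\lesssim\delta^2,\qquad \sup_k|\mu_k(f_0)|\lesssim\varepsilon\delta . \tag{3.18}$$

Let $x=\cos\varphi$ with $0\le\varphi\le\pi/2$, and put $w_0=e^{i\varphi}$. By (3.17), we can fix $C_4$ so that $\nu^{\omega(w_0)}\ge4C_3\nu$ whenever $\varphi\ge C_4T^{-3/2}$.

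*The case $\varphi\ge C_4T^{-3/2}$.* Take $\delta=\min(\varphi,1)$ and $w_1=1-\delta$. By (3.16), $|B(w_0)-B(w_1)|\ge\nu^{\kappa(x)}/2$, so
$$|G_0(w_0)|\gtrsim\varepsilon^{\kappa(x)}/\delta\asymp\Theta(x).$$
Moreover,
$$f_1(x)-\frac{\overline{w_0}-1}\delta\,f_0(x)=\frac{w_0-\overline{w_0}}\delta\,G_0(w_0),$$
and both fractions have modulus of order one. Hence
$$|f_0(x)|+|f_1(x)|\gtrsim\Theta(x), \tag{3.19}$$
and Lemma 1 gives the pointwise bound.

For $\varphi\ge1$ the pair $f_0,f_1$ does not depend on $x$. By Lemma 4(ii), $\Theta(x)\asymp\varepsilon^{\kappa(0)}$ on $[0,T^{-1/2}]$ when $\varepsilon$ is small. So (3.19) gives $\|f_0\|_p+\|f_1\|_p\gtrsim\varepsilon^{\kappa(0)}T^{-1/(2p)}$, which proves the $L^p$ bound.

*The case $\varphi<C_4T^{-3/2}$.* By (3.16) and (3.17), we have $\Theta(x)\asymp\varepsilon T^{3/2}$ and $|B(w_0)|\le C_5\nu$. Take $\delta=C_6T^{-3/2}$ and $w_1=1+\delta$, with $C_6\ge20C_4$ so large that $|B(w_1)|\ge20C_5\nu$. Then
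$$G_0(w_0)=\frac{B(w_1)^3}\delta\left(\frac{1-B(w_0)/B(w_1)}{1-(w_0-1)/\delta}\right)^3 .$$
The number $B(w_1)$ is real. The numerator and denominator in parentheses are within $1/20$ of $1$, so the cube has real part at least $1/2$. Thus $|f_0(x)|\gtrsim\varepsilon/\delta\asymp\Theta(x)$, and Lemma 1 applies again.

Finally, let $x=1$ and $n<\infty$. By (3.18), the function $f_0/(\delta\sqrt n)$ is admissible. Its value at $1$ has modulus at least of order $\varepsilon/(\delta^2\sqrt n)\asymp\varepsilon T^3/\sqrt n$. ∎

## 4. Conclusion

The first $O(\log(1/\varepsilon))$ moments suffice for the optimal $L^2$ rate on Sobolev balls. For $p>2$, moments of higher order are needed to resolve the function near $\pm1$, and Theorems 1 and 2 say how many. On analytic balls, using further moments improves on the exponent of the Legendre estimator, up to the limit set by Theorem 4.

We have not treated uniform loss on $\mathcal A_\rho$, nor determined the least number of moments needed for the $L^p$ rate on that class. Our estimators use the smoothness parameter. The results concern the interval $[-1,1]$: rescaling another interval to it makes the noise levels depend on $k$.

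## 5. Appendix

**Lemma 2.** *The matrix $\mathbf M$ of Section 2.2 is invertible. The polynomial $K_x$ has degree less than $a\ell m$ and satisfies (3.4). Moreover, $\int_IK_xg=g(x)$ for every polynomial $g$ of degree less than $s$.*

**Proof.** Since $d=1-x\le1/\ell$, we have $u(x)\ge1/2$ and $1-u(x)\asymp\ell d$. Thus $\alpha\asymp\sqrt{\ell d}$ and
$$\alpha/m+1/m^2\asymp\ell h\le3 . \tag{5.1}$$
The identity
$$v(t)=\frac1{2\ell}\sum_{j<\ell}\Big(\frac{1+t}2\Big)^j\Big(\frac{1+x}2\Big)^{\ell-1-j}$$
shows that $v\ge0$ on $I$ and $|v|\le1/2$ on the unit disc. As $0\le U\le2$ on $I$, we have $0\le b\le1$ on $I$.

For $t\in I$, write $u(t)=\cos\varphi$ with $\varphi\in[0,\pi/2]$, and put $\tau=|\varphi-\alpha|$. Then
$$|u(t)-u(x)|\asymp\tau(\alpha+\tau),\qquad U(u(t))\lesssim(1+m\tau)^{-2}.$$
By (5.1), $|t-x|\,b(t)\lesssim h$. Therefore $b\lesssim1/D$ on $I$.

If $t\in[x-ch,x]$, then $0\le u(x)-u(t)\le c\ell h$. For small $c$, (5.1) forces $\tau\le1/m$ and $u(t)\ge1/4$. Hence $U(u(t))\ge\Phi(\tau)\ge1/2$ and $v(t)\ge u(t)/2\ge1/8$. So $b\ge1/16$ on an interval of length $ch$ ending at $x$. This bounds the smallest eigenvalue of the Gram matrix $\mathbf M$ below by a positive constant. The first bound in (3.4) follows. The degree and the reproducing property follow from the definition of $K_x$.

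For $|z|=1$ we have $|u(z)|\le1$. Bernstein's inequality for the growth of a polynomial off $I$ gives $|U(u(z))|\le2(1+\sqrt2)^m$. Also $|v(z)|\lesssim(1+\ell|z-x|)^{-1}$, $1/h\le\ell m^2$ and $|z-x|\ge|z-1|/2$. Consequently
$$|K_x(z)|\lesssim\ell\,e^{C_1m}(1+\ell|z-1|)^{-1},$$
and Parseval's identity gives the second bound in (3.4). ∎

**Lemma 3.** *If $f(\cos\varphi)=\sum_{j\in\mathbb Z}c_je^{ij\varphi}$, then $\|f\|_{A^\rho}^2\asymp\sum_{j\ge0}\rho^{2j}c_j^2$. For polynomials $f$, this has the same order as $\int_{|w|=\rho}|f(z(w))|^2|dw|$.*

**Proof.** The two matrices that convert between $(\theta_k)_{k\ge0}$ and $(c_j)_{j\ge0}$ are upper triangular. Their entries are uniformly bounded, because Chebyshev polynomials are bounded by $1$ on $I$ and $|P_k(\cos\varphi)|\lesssim|\sin\varphi|^{-1/2}$ (Szegő (1975), Theorem 7.3.3). After conjugation by the weights $\rho^k$, the entries are $O(\rho^{-|j-k|})$. Both matrices are then bounded on $\ell^2$ by Young's inequality. The last assertion follows from Parseval's identity and $c_{-j}=c_j$. ∎

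**Lemma 4.**

(i) *For $|w|\le\rho$ and $\operatorname{Re}w\ge0$ we have $1-\omega(w)\lesssim|w-1|^{2/3}$. The reverse inequality holds if in addition $|w|\ge1$.*

(ii) *For $x\in I$ we have $\kappa(x)-\kappa(0)\asymp x^2$.*

(iii) *We have $\kappa(0)>\kappa_L$, and (2.4) holds.*

**Proof.** (i) The map $w\mapsto(w-1)/(w+1)$ takes the exterior of $\Lambda$ onto the sector $|\arg|<3\pi/4$. The Green function of this exterior, with pole at infinity, is therefore
$$g(w)=\log\Big|\frac{1+\zeta}{1-\zeta}\Big|,\qquad \zeta=\Big(\frac{w-1}{w+1}\Big)^{2/3}.$$
By the maximum principle, in $\Omega$,
$$\frac{g}{\max_{|w|=\rho}g}\le1-\omega\le\frac{g}{\min_{|w|=\rho}g}. \tag{5.2}$$
In the right half of $\Omega$ we have $g\asymp\operatorname{Re}\zeta$. If $|w|\ge1$, then $|\arg\zeta|\le\pi/3$. This proves (i).

(ii) The function $\omega$ is symmetric in both axes. Fix $\alpha\in(0,\pi/2)$ and put $w^*=e^{2i\alpha}\overline w$. In the sector $\alpha-\pi/2<\arg w<\alpha$ we have $|\operatorname{Im}w^*|\ge|\operatorname{Im}w|$, so $w\in\Omega$ implies $w^*\in\Omega$.

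The function $\omega(w)-\omega(w^*)$ is thus harmonic in the part of $\Omega$ lying in this sector. It vanishes on the outer circle and on the two radii, where $w^*=\pm w$, and it is nonnegative on $\partial\Lambda$. Hence it is nonnegative.

Letting $\arg w$ increase to $\alpha$ shows that the harmonic function $V=-\partial\omega/\partial(\arg w)$ is nonnegative in the first quadrant of $\Omega$. It is positive there, because $\omega(1)>\omega(i)$, and it vanishes on the imaginary axis. By Hopf's lemma, $\varphi\mapsto\omega(e^{i\varphi})$ has a positive second derivative at $\pi/2$. This function is also strictly decreasing on $[0,\pi/2]$ and symmetric about $\pi/2$, which proves (ii).

(iii) On $\partial\Lambda$ we have $|w|\ge\sqrt2-1$, with equality at only two points. The strong maximum principle gives
$$\omega(w)>\frac{\log(\rho/|w|)}{\log((1+\sqrt2)\rho)}\qquad(w\in\Omega).$$
Taking $w=i$ gives $\kappa(0)>\kappa_L$. Formula (2.4) follows from (5.2), since $g(i)=\log\sqrt3$ and $g(w)=\log(3|w|/2)+o(1)$ at infinity. ∎

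**Lemma 5.** *For each integer $N\ge1$ there is a function $B$, holomorphic in $|w|<\rho$, continuous on the closed disc and real on the real axis, such that $|B|\le C_3q^N$ on $\Lambda$ and $|B-\Psi^N|\le C_3q^N$ on $\overline\Omega$. The constant $C_3$ depends only on $\rho$.*

**Proof.** Orient all contours counterclockwise, and put
$$B(w)=\frac1{2\pi i}\int_{|\zeta|=\rho}\frac{\Psi(\zeta)^N}{\zeta-w}\,d\zeta .$$
This function is real on the real axis, by the symmetry of $\Psi$. For $w$ in the interior of $\Lambda$ the contour can be moved to $\partial\Lambda$, which gives
$$B(w)+\overline{\frac1{2\pi i}\int_{\partial\Lambda}\frac{\overline{\Psi(\zeta)}^{\,N}}{\zeta-w}\,d\zeta}=\frac1\pi\int_{\partial\Lambda}\Psi(\zeta)^N\,d\arg(\zeta-w).$$
Because $\Lambda$ is convex, the right side has modulus at most $2q^N$. On $\partial\Lambda$ we have $\overline\Psi^{\,N}=q^{2N}\Psi^{-N}$. Moving the contour back to $|\zeta|=\rho$ shows that the second term on the left is $O(q^{2N})$. Thus $|B|\lesssim q^N$ on $\Lambda$.

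For $w\in\Omega$, Cauchy's formula gives
$$B(w)-\Psi(w)^N=\frac1{2\pi i}\int_{\partial\Lambda}\frac{\Psi(\zeta)^N}{\zeta-w}\,d\zeta .$$
The right side is holomorphic outside $\Lambda$ and vanishes at infinity. The left side shows that it extends continuously to $\partial\Lambda$, with values $O(q^N)$. By the maximum principle it is $O(q^N)$ everywhere outside $\Lambda$. The same identity extends $B$ continuously to $|w|=\rho$. ∎
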